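# Replacing the Number of Arms by a Substitution Dimension: Bayesian Regret of Single-Seed Thompson Sampling in Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Zhao, Tan and Gu (2026) showed that generating all posterior samples from one random seed removes an exponential term from the regret of combinatorial Thompson sampling. Their bound still grows with the number $m$ of base arms. We show that the same sampling rule, CTS³, also limits how many arms are ever tried. For independent arms with random means, $m$ can be replaced by a *substitution dimension* $d$. With linear rewards and super arms of size $k$, one can take $d=k$ for every matroid and $d=\binom{2k}{2}$ for matchings in every graph.

Consider Bernoulli arms whose means have bounded densities and exceed $1-h$ with probability $\Omega(h^\beta)$, where $\beta\ge1$. If the reward's slopes are bounded above and away from zero, CTS³ with the uniform prior has Bayesian regret $\tilde O\big(k^2d^{1/(\beta+1)}(kT)^{\beta/(\beta+1)}\big)$. It knows none of $T$, $d$ and $\beta$, and the hidden factors do not involve $m$. A lower bound for all policies matches this rate up to logarithms and powers of $k$. Independent sampling can have linear regret in the same model.

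For general monotone Lipschitz rewards we prove a slower sublinear rate. For finitely many known priors with positive densities on $(0,1)$, and Bernoulli or Gaussian outcomes, we show that CTS³ catches up with any policy after a near-quadratic slowdown, when $k$, $d$, the priors and the accuracy are fixed.

**Keywords:** Combinatorial Semi-Bandits, Thompson Sampling, Many-Armed Bandits, Bayesian Regret

## 1. Introduction

In a combinatorial semi-bandit, a learner plays a feasible set of at most $k$ out of $m$ base arms in each of $T$ rounds, and sees the outcome of each arm it played. Combinatorial Thompson Sampling (CTS; Wang and Chen, 2018) draws an independent posterior sample for every arm and passes the samples to an optimization oracle.

Jin et al. (2026) proposed CTS³, which evaluates all posterior quantile functions at one common uniform variable. For Gaussian outcomes and monotone Lipschitz rewards, they proved a worst-case bound with leading term $\tilde O(\sqrt{mkk^*T})$, where $k^*$ is the size of the optimal super arm.

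Bounds of this form are vacuous when there are too many arms to try, as when a few tasks must be assigned to a very large pool of workers. The worst case is then hopeless, since a single good arm can be hidden anywhere. With random means, learning is possible. For $k=1$ and uniformly distributed Bernoulli means, the optimal Bayesian regret is of order $\sqrt T$ even with infinitely many arms (Berry et al., 1997). Thompson sampling is known to fail in this regime (Russo and Van Roy, 2022). This leads to our question.

> *Can a sampler with exact posterior marginals and one oracle call per round learn at the optimal rate when most base arms can never be tried?*

### 1.1. Why CTS Fails with Many Arms

Under a uniform prior, the largest of many independent samples from untried arms is very close to 1. It beats even an excellent known arm, so CTS keeps trying new arms.

With a single seed, all untried arms receive the *same* sample. Adding interchangeable untried arms therefore does not make exploration more attractive. Moreover, some tried arms turn out to be *lucky*: at every seed outside a small optimistic range, their samples stay above the common untried sample forever. A lucky arm blocks every untried arm for which it is a substitute. The number of arms tried is thus controlled by how many lucky arms can fail to block one another.

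### 1.2. Our Contributions

We define the substitution dimension $d$ to measure this number, and prove three results.

1. **An optimal many-armed rate (Theorem 4.1).** For Bernoulli arms, under the prior and slope conditions in the abstract, CTS³ has the optimal exponents of $T$ and $d$. For uniform means and linear rewards its regret is $\tilde O(k^{5/2}\sqrt{dT})$. Without a lower bound on the slopes we obtain a slower rate that is also free of $m$.
2. **General priors (Theorem 4.2).** With finitely many known priors having positive densities, CTS³ needs $\tilde O(n^2)$ rounds to match, up to a fixed accuracy, an agent that can read the exact means of $n$ arms. The hidden factor depends on $k$, $d$ and the priors.
3. **Lower bounds (Theorem 4.3).** The exponents in the first result cannot be improved by any policy, and independent sampling does not attain them.

**Table 1.** The first two rows are frequentist bounds. The others are Bayesian bounds for uniform Bernoulli means.

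| Algorithm | Regret | Scope |
|---|---|---|
| CTS³ (Jin et al., 2026) | $\tilde O(\sqrt{mkk^*T})$ plus initialization | monotone rewards, Gaussian outcomes |
| CL-SG (Huang et al., 2026) | $\tilde O(\sqrt{mkT})$ | linear rewards, inflated variance |
| Subsampled UCB or greedy (Bayati et al., 2020) | $\tilde O(\sqrt T)$ | $k=1$, tuned subsample |
| CTS (Theorem 4.3) | $\Omega(\min\{m,T\})$ | already for $k=1$ |
| CTS³ (Theorem 4.1(a)) | $\tilde O(k^{5/2}\sqrt{dT})$ | slopes bounded away from zero |
| CTS³ (Theorem 4.1(b)) | $\tilde O(d^{1/6}(kT)^{5/6})$ | monotone Lipschitz rewards |

**Notation.** We write $x^+=\max\{x,0\}$ and $\ell=6\log(ekT)$. The symbol $\tilde O$ hides constants and powers of $\ell$. The constant $C$ may change between lines. In Theorem 4.1 and its proof, constants may depend on the prior parameters $\beta,c,\phi$. No hidden factor depends on $m$.

## 2. Preliminaries

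### 2.1. Bayesian Combinatorial Semi-Bandits

The super arms form a family $\mathcal I$ of nonempty subsets of $[m]$, each of size at most $k$. Every arm belongs to some super arm. Arm $i$ has a random mean $\mu_i\in[0,1]$. Given $\mu_i$, its successive outcomes $Z_{i,1},Z_{i,2},\dots$ are i.i.d. Bernoulli$(\mu_i)$ or $\mathcal N(\mu_i,1)$.

We call $D_i=(\mu_i,Z_{i,1},Z_{i,2},\dots)$ the *table* of arm $i$. The tables are independent. This is a restriction relative to Jin et al. (2026), who allow dependent outcomes within a round.

**Assumption 2.1 (Rewards).** The expected reward $r(S,\boldsymbol\theta)$ depends only on the coordinates in $S$. There is $b\in[0,1]$ such that
$$bh\le r(S,\boldsymbol\theta+h\mathbf e_i)-r(S,\boldsymbol\theta)\le h$$
whenever $i\in S$, $h\ge0$, and both vectors lie in $[0,1]^m$.

The case $b=0$ is the usual class of monotone Lipschitz rewards, scaled to have constant 1. Linear rewards, $r(S,\boldsymbol\theta)=\sum_{i\in S}\theta_i$, have $b=1$.

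**Assumption 2.2 (Oracle).** A deterministic map $\mathrm{Oracle}(\boldsymbol\theta)$ returns a maximizer of $r(\cdot,\boldsymbol\theta)$ over $\mathcal I$.

Let $S^*=\mathrm{Oracle}(\boldsymbol\mu)$ and $\Delta_S=r(S^*,\boldsymbol\mu)-r(S,\boldsymbol\mu)$. If $S(t)$ is played in round $t$, write $\Delta_t=\Delta_{S(t)}$. The Bayesian regret is
$$\mathrm{BR}(T)=\mathbb E\sum_{t=1}^T\Delta_t .$$
The benchmark $S^*$ may use any of the $m$ arms, including those never tried.

### 2.2. The Substitution Dimension

**Definition 2.3.** A *ladder* is a sequence of disjoint nonempty sets $A_1,\dots,A_L\subseteq[m]$ with the following property. For each $l$ there are $\boldsymbol\theta\in[0,1]^m$ and a number $v$ such that
$$A_l\subseteq\mathrm{Oracle}(\boldsymbol\theta),\qquad \theta_i>v\ \text{ on }A_1\cup\dots\cup A_{l-1},\qquad \theta_i=v\ \text{ on }A_l\cup\dots\cup A_L .$$
The *substitution dimension* is the largest value of $\sum_l|A_l|$ over all ladders. Throughout, $d$ is any number at least as large as both $k$ and the substitution dimension.

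Along a ladder, the oracle keeps selecting new arms although all earlier ones look strictly better. The choice $d=m$ is always valid. Much smaller values are often available.

**Proposition 2.4.**

(a) For linear rewards on the bases of a matroid of rank $k$, one can take $d=k$.

(b) For linear rewards on the $k$-edge matchings of any graph, one can take $d=\binom{2k}{2}$.

(c) Suppose the arms are partitioned into $P$ pools and every super arm has at most one arm per pool. Suppose also that each arm selected by the oracle has the largest coordinate in its pool. Then one can take $d=P$.

Parts (a) and (b) hold for every tie-breaking rule. Part (c) covers any monotone problem on $P$ roles in which each role has arbitrarily many interchangeable candidates.

### 2.3. Discussion of Other Ways to Remove $m$

**Subsampling.** For $k=1$, one can run a standard algorithm on a random subset of the arms (Wang et al., 2008; Bayati et al., 2020). The size of the subset is tuned to the prior's tail and the horizon. With combinatorial constraints, a small uniform subsample may contain no feasible set. For spanning trees, losing one bridge is enough.

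**Satisficing.** Russo and Van Roy (2022) modify Thompson sampling to target a nearly optimal action. This requires a tolerance parameter.

**Features.** Wen et al. (2015) obtain bounds free of $m$ when the means are linear in known features. We assume no features, and observing one arm reveals nothing about another.

## 3. Single-Seed Thompson Sampling

We use the inverse-CDF form of CTS³ from Jin et al. (2026, Section 3). Each arm has a *working prior* with a positive density on $(0,1)$. It need not be the true law of $\mu_i$. Since it is proper, no initialization phase is needed.

Let $P_{i,n}(v)$ be the working posterior probability that $\mu_i>v$ after the first $n$ outcomes of arm $i$. Let $Q_{i,n}$ be the inverse of $P_{i,n}$, so that
$$Q_{i,n}(u)>v\iff P_{i,n}(v)>u. \tag{3.1}$$
Let $N_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds.

**Algorithm 1 (CTS³).** In each round $t$:

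1. Draw one seed $U_t\sim\mathrm{Unif}(0,1)$.
2. Set $\theta_i(t)=Q_{i,N_i(t-1)}(U_t)$ for every $i$.
3. Play $S(t)=\mathrm{Oracle}(\boldsymbol\theta(t))$ and update the posteriors of the arms played.

Each $\theta_i(t)$ has exactly the working posterior law, and small seeds are optimistic. Let $A$ be the set of arms tried in the first $T$ rounds, and let $M=|A|$.

## 4. Regret Analysis of CTS³

### 4.1. Technical Challenges and Proof Outline

This outline takes uniform Bernoulli means and ignores logarithms and powers of $k$.

**(i) Counting the arms tried.** Fix a small $p$. About $pT$ rounds have seeds below $p$. An arm first tried in any other round is lucky with probability of order $p$. These lucky arms form a ladder, so there are at most $d$ of them. Hence $M\lesssim pT+d/p$, which is of order $\sqrt{dT}$ for the best $p$.

**(ii) Why this does not suffice.** Substituting $M$ for $m$ in a $\sqrt{mT}$ bound gives $T^{3/4}$. Even that substitution is not justified, because $S^*$ may consist of untried arms. For $S^*$ to look optimal to within $\epsilon$, the seed may have to be of order $\epsilon$. These rare *rescue* rounds can then be spent on other uncertain arms.

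**(iii) A sharper charging argument.** We show that only about $M+1/\epsilon$ rescue rounds can be spent in this way, against the $M/\epsilon^2$ given by the usual count. Arms contained in every nearly optimal super arm are dealt with in ordinary rounds. Any other arm is expensive only if its mean is near a threshold determined by the remaining arms. This is unlikely, and most thresholds are near 1, where the Bernoulli variance is small. The time spent at error $\epsilon$ is therefore about $M/\epsilon+1/\epsilon^2$, which gives regret $M+\sqrt T$.

### 4.2. Main Theorems

Assumptions 2.1 and 2.2 hold throughout. For $\beta\ge1$, define
$$\Lambda=d^{1/(\beta+1)}(kT)^{\beta/(\beta+1)} .$$

**Theorem 4.1.** Let the outcomes be Bernoulli. Suppose that, for some $\beta\ge1$ and $c>0$,
$$\mathbb P(\mu_i\ge1-h)\ge ch^\beta\qquad\text{for all }i\in[m],\ h\in[0,1].$$
Run CTS³ with the uniform working prior on every arm.

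(a) If $b>0$ and every $\mu_i$ has a density bounded by $\phi$, then
$$\mathrm{BR}(T)=\tilde O\big(b^{-2}k^2\Lambda\big).$$

(b) For every $b\ge0$, with no density assumption,
$$\mathrm{BR}(T)=\tilde O\big((k^2\Lambda T^2)^{1/3}\big).$$

The true priors may differ between arms and are unknown to the algorithm. For uniform means and linear rewards, part (a) gives $\tilde O(k^3\sqrt T)$ on every matroid and $\tilde O(k^{7/2}\sqrt T)$ for $k$-edge matchings in every graph.

For general priors, the best arms may be too rare for any policy to find, so we use a different benchmark. An *$n$-probe strategy* adaptively reads the exact means of at most $n$ arms and outputs a super arm made of arms it has read. For $n\ge k$, let $\mathrm{OPT}_n$ be the supremum of the expected rewards of such strategies.

**Theorem 4.2.** Let the outcomes be all Bernoulli or all unit-variance Gaussian. Suppose each arm has one of $J$ priors. Suppose each of these has a positive density on $(0,1)$ and satisfies $\mathbb E|\mu-\operatorname{med}(\mu)|\ge\sigma>0$. Run CTS³ with the true priors. Then, for every $b\ge0$ and $n\ge k$,
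$$\mathbb EM\le4\sqrt{JkdT/\sigma},\qquad 
\frac1T\,\mathbb E\sum_{t=1}^Tr(S(t),\boldsymbol\mu)\ \ge\ \mathrm{OPT}_n-\tilde O\bigg(\Big(\frac{n^2k^3Jd}{\sigma T}\Big)^{1/6}\bigg).$$

A $kT_0$-probe strategy can simulate the first $T_0$ rounds of any policy. So the average reward of CTS³ comes within $\epsilon$ of that of the Bayes-optimal policy for horizon $T_0$ once $T$ exceeds $T_0^2k^5Jd/(\sigma\epsilon^6)$ by logarithmic factors.

**Theorem 4.3.** Consider Bernoulli outcomes and linear rewards.

(a) For every $\beta\ge1$ and $k\ge1$ there is $d\ge2^k$ with the following property. For all sufficiently large $T$, some instance with super arms of size $k$, substitution dimension at most $d$, and $\mathbb P(\mu_i\ge1-h)=h^\beta$ forces
$$\mathrm{BR}(T)\ge c_\beta\,\Lambda/k^2$$
for every policy. Here $c_\beta>0$ depends only on $\beta$.

(b) For $k=1$ and uniform priors, CTS with independent samples has $\mathrm{BR}(T)\ge\frac15\min\{T,\lfloor m/8\rfloor\}$.

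**Optimality.** In part (a) we have $k\le\log_2d$. On these instances Theorem 4.1(a) is therefore tight up to powers of $\log(dT)$. Part (b) quantifies a known failure and is included for comparison.

**Remark 4.4.** The quadratic dependence on $n$ in Theorem 4.2 is necessary for CTS³. Take $k=1$, linear rewards and $m\ge n$. Let the prior spread mass $1-1/n$ uniformly on $[0,1/2]$ and mass $1/n$ uniformly on $[1/2,1]$. Then $\sigma\ge1/8$, and $\mathrm{OPT}_n\ge0.6$ for large $n$. CTS³ ever tries an arm with mean above $1/2$ with probability at most $\mathbb EM/n$. Its average reward is thus at most $1/2+O(\sqrt T/n)$.

## 5. Conclusion and Future Work

In the models above, the failure of Thompson sampling with many arms comes from the independence of its samples. With the same marginals and one seed, the algorithm limits its own exploration, and the substitution dimension takes the place of $m$.

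Two questions remain open.

- **The dependence on $k$.** Our upper and lower bounds differ by a factor $k^4$, apart from logarithms.
- **Optimal rates in greater generality.** We do not claim that the exponents of $T$ in Theorem 4.1(b) and in the reward bound of Theorem 4.2 are tight.

## Appendix A. Related Work

**Shared seeds.** Common perturbations appear in Agrawal et al. (2017), Vaswani et al. (2020), Zhong et al. (2021) and Huang et al. (2026). The sampling rule studied here is due to Jin et al. (2026). We are not aware of an earlier analysis showing that a shared seed limits the number of arms tried.

**Many arms.** For $k=1$, the rate $T^{\beta/(\beta+1)}$ is classical (Berry et al., 1997; Wang et al., 2008; Bonald and Proutière, 2013). Chan and Hu (2018) treat unknown priors. Bayati et al. (2020) and Overman and Bayati (2026) study greedy and nearly greedy rules. Maehara and Yamaguchi (2020) show that a few rounds of optimistic, noiseless queries suffice for stochastic packing problems. Their guarantees concern approximation ratios rather than regret.

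**Sources of techniques.** Lucky arms are a posterior-quantile analogue of the arms in Bayati et al. (2020) whose empirical means never cross a threshold. Ladders resemble the sequences that define the eluder dimension (Russo and Van Roy, 2013). The running minimum $\kappa_i$ below resembles the prevailing charge of Weber (1992). Rescue rounds follow Agrawal and Goyal (2017) and Jin et al. (2026). The charging lemma follows Wang and Chen (2017). Leave-one-out thresholds are standard in smoothed analysis (Beier and Vöcking, 2006).

## Appendix B. Proof of Theorem 4.1

### B.1. Four lemmas

These lemmas are proved in Appendix E. Fix $p\in(0,1/2]$.

- Let $A^p\subseteq A$ contain the arms first tried in a round with $U_t\ge p$.
- Call arm $i$ *$p$-lucky* if $Q_{i,n}(u)>Q_{i,0}(u)$ for all $n\ge1$ and all $u\in[p,1)$.
- Let $\kappa_i(q)=\min_{0\le n\le T}Q_{i,n}(q)$.

Luck and $\kappa_i$ depend only on the table $D_i$.

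**Lemma B.1 (Adaptive selection).** Let $\xi_i\in[0,1]$ be a function of $D_i$ with mean $\bar\xi_i$, and let $B$ be $A$ or $A^p$. Then $\mathbb E\sum_{i\in B}\xi_i=\mathbb E\sum_{i\in B}\bar\xi_i$. Each of the following holds with probability at least $1-e^{-\ell}$:
$$\sum_{i\in B}\xi_i\le2\sum_{i\in B}\bar\xi_i+\ell,\qquad \sum_{i\in B}\bar\xi_i\le2\sum_{i\in B}\xi_i+2\ell .$$
The identity also holds when $B$ is the set of arms read by a probe strategy.

**Lemma B.2 (Few lucky arms are tried).** If there are $J$ different working priors, then $A^p$ contains at most $Jd$ arms that are $p$-lucky.

**Lemma B.3 (Luck is not rare).**

(a) If $\mu_i$ follows its working prior and $\mathbb E|\mu_i-\operatorname{med}(\mu_i)|\ge\sigma$, then $i$ is $p$-lucky with probability at least $\sigma p/3$.

(b) For Bernoulli outcomes and the uniform working prior, $\mathbb P(i\text{ is }p\text{-lucky}\mid\mu_i)\ge1/8$ whenever $\mu_i\ge1-p/8$.

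**Lemma B.4 (Underestimation).** Let $q\in(0,1)$.

(a) If $\mu_i$ follows its working prior, then $\mathbb E(\mu_i-\kappa_i(q))^+\le q$.

(b) For Bernoulli outcomes and the uniform working prior, $\mathbb E[(\mu_i-\kappa_i(q))^+\mid\mu_i]\le q\log(e/q)$ for every value of $\mu_i$.

### B.2. The good event

We always have $|r(S,\boldsymbol\theta)-r(S,\boldsymbol\mu)|\le k$, so $\Delta_t\le2k$. Set
$$p=(d/(kT))^{1/(\beta+1)},\qquad\text{so that}\qquad kpT=dp^{-\beta}=\Lambda .$$
If $p>1/2$, both claims follow from $\mathrm{BR}(T)\le2kT$. So assume $p\le1/2$. Since $d\ge k$, we have $p\ge1/T$ and $\Lambda\ge\max\{k,1/p\}$.

Write $x_i=1-\mu_i$. Let $f_{i,n}$ be the number of zeros among the first $n$ outcomes of arm $i$. Let $\mathcal G$ be the event that the following hold.

- **(G1)** All seeds lie in $[e^{-\ell},1-e^{-\ell}]$.
- **(G2)** $|f_{i,n}-nx_i|\le\sqrt{2nx_i\ell}+\ell$ for all $i\in A$ and $n\le T$.
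- **(G3)** $M\le C\ell\Lambda$.
- **(G4)** In part (a) only, $\sum_{i\in A}1/\max\{p,x_i\}\le C\ell^2\Lambda$.

Condition (G1) fails with probability at most $2Te^{-\ell}$. By Fact F.1, a given table violates (G2) with probability at most $2Te^{-\ell}$. Since $M\le kT$, Lemma B.1 bounds the failure probability of (G2) by $2kT^2e^{-\ell}$.

For (G3), every arm is $p$-lucky with probability at least $c(p/8)^\beta/8$, by Lemma B.3(b). Lemmas B.1 and B.2 then give $|A^p|\le C(d+\ell)p^{-\beta}$, except with probability $e^{-\ell}$. By Fact F.1, at most $2pT+2\ell$ seeds are below $p$, except with probability $e^{-\ell}$. Each such round introduces at most $k$ arms, and (G3) follows.

For (G4), apply Lemma B.1 to $\xi_i=p/\max\{p,x_i\}$, whose mean is at most $\phi p\ell$. Except with probability $e^{-\ell}$, the sum in (G4) is at most $2\phi\ell M+\ell/p$.

Thus $\mathbb P(\mathcal G^c)\le CkT^2e^{-\ell}$, and $\mathcal G^c$ contributes $O(1)$ to the regret.

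**Widths.** Define
$$w_{i,n}=\min\Big\{1,\ 6\sqrt{\frac{x_i\ell}{n+1}}+\frac{8\ell}{n+1}\Big\},\qquad w_i(t)=w_{i,N_i(t-1)},\qquad W_t(S)=\sum_{i\in S}w_i(t).$$
On $\mathcal G$,
$$|\theta_i(t)-\mu_i|\le w_i(t)\qquad\text{for all }i\in[m],\ t\le T. \tag{B.1}$$
For an arm not yet tried this is trivial, since $w_{i,0}=1$. Otherwise put $N=N_i(t-1)+1$, $f=f_{i,N-1}$ and $y=1-\theta_i(t)$. Fact F.2 gives $\mathbb P(\mathrm{Bin}(N,y)\ge f+1)=U_t$. By (G1) and Fact F.1, $|f-Ny|\le\sqrt{2Ny\ell}+\ell$. Combining this with (G2),
$$N|y-x_i|\le\sqrt{2N\ell}\,(\sqrt{x_i}+\sqrt y)+3\ell\le2\sqrt{2Nx_i\ell}+\tfrac12N|y-x_i|+4\ell .$$
The last step uses $\sqrt y\le\sqrt{x_i}+\sqrt{|y-x_i|}$ and the AM–GM inequality. Rearranging gives (B.1).

**Lemma B.5 (Charging).** Let $a_i>0$ for each arm. Suppose each round $t$ in a set $\mathcal T$ has a nonempty $B_t\subseteq S(t)$ with $W_t(B_t)\ge\max_{i\in B_t}a_i$. Then
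$$|\mathcal T|\le C\ell^2\sum_{i\in\bigcup_tB_t}\Big(\frac{kx_i}{a_i^2}+\frac1{a_i}\Big).$$

### B.3. Regret decomposition

Let $\delta_t=\min_{S\in\mathcal I}\{\Delta_S+W_t(S)\}$, which is at most $k$. On $\mathcal G$, the oracle's choice satisfies $r(S(t),\boldsymbol\theta(t))\ge r(S^*,\boldsymbol\mu)-\delta_t$. Hence
$$\Delta_t\le\delta_t+W_t(S(t)). \tag{B.2}$$

Fix a cutoff $\epsilon_0\ge p$. The *levels* are the $O(\ell)$ numbers $\epsilon=2^j\epsilon_0\le2k$ with $j\ge0$. The *core* $K_\epsilon$ is the set of arms that belong to every $S$ with $\Delta_S\le4\epsilon$. It is a subset of $S^*$. At level $\epsilon$, call round $t$

- *wide* if $W_t(S(t))\ge\max\{\epsilon,\Delta_t\}/32$;
- *stalled* if $\delta_t>\epsilon$ and $W_t(K_\epsilon)<\epsilon/8$.

Let $N^{\rm w}_\epsilon$ and $N^{\rm s}_\epsilon$ count these rounds.

On $\mathcal G$, a round with $\epsilon<\delta_t\le2\epsilon$ is wide or stalled. Indeed, suppose it is not stalled. If $\Delta_t\le4\epsilon$, then $K_\epsilon\subseteq S(t)$, so $W_t(S(t))\ge\epsilon/8$. If $\Delta_t>4\epsilon$, then (B.2) gives $W_t(S(t))\ge\Delta_t/2$. In both cases the round is wide.

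Now take a round with $\Delta_t>2\epsilon_0$. If $\Delta_t\le2\delta_t$, assign it to the level with $\delta_t\in(\epsilon,2\epsilon]$. Otherwise (B.2) shows that it is wide at the level with $\Delta_t\in(\epsilon,2\epsilon]$. Therefore, on $\mathcal G$,
$$\sum_{t=1}^T\Delta_t\le2\epsilon_0T+4\sum_\epsilon\epsilon\,(N^{\rm w}_\epsilon+N^{\rm s}_\epsilon). \tag{B.3}$$

### B.4. Rescuing stalled rounds

Consider the grid $\{2^{-j}:1\le j\le\lceil\log_2T\rceil\}$. Let $q_\epsilon$ be the largest grid point $q$ with
$$\sum_{i\in S^*}(\mu_i-\kappa_i(q))^+\le\epsilon/4,$$
and let $q_\epsilon=0$ if there is none. Lemma B.4(b) and Markov's inequality give $\mathbb P(q_\epsilon<q\mid\boldsymbol\mu)\le4kq\ell/\epsilon$ for each grid point $q$. Consequently
$$\mathbb E\big[\min\{T,1/q_\epsilon\}\mid\boldsymbol\mu\big]\le2+\sum_q\frac2q\,\mathbb P(q_\epsilon<q\mid\boldsymbol\mu)\le\frac{Ck\ell^2}{\epsilon}. \tag{B.4}$$

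Call a stalled round *rescued* if $U_t\le q_\epsilon$. In such a round $\theta_i(t)\ge\kappa_i(q_\epsilon)$ for every $i$, so $r(S(t),\boldsymbol\theta(t))\ge r(S^*,\boldsymbol\mu)-\epsilon/4$. On $\mathcal G$ it follows that
$$\Delta_t\le\epsilon/4+W_t(S(t)),\qquad\text{while}\qquad\epsilon<\delta_t\le\Delta_t+W_t(S(t)).$$
Together these give $W_t(S(t))>3\epsilon/8$. The core contributes less than $\epsilon/8$ to this width, so
$$W_t(S(t)\setminus K_\epsilon)\ge\max\{\epsilon,\Delta_t\}/4. \tag{B.5}$$

Suppose that on $\mathcal G$ there are at most $H_\epsilon$ rescued rounds, where $H_\epsilon\ge1$ is a function of $\boldsymbol\mu$ alone. We claim that
$$\mathbb E[N^{\rm s}_\epsilon\mathbb 1_{\mathcal G}]\le\frac{Ck\ell^2}{\epsilon}\,\mathbb EH_\epsilon. \tag{B.6}$$

To prove this, condition on all tables, which fixes $H_\epsilon$ and $q_\epsilon$. Let $N'$ count the stalled rounds that are preceded by at most $H_\epsilon$ rescued rounds. Whether round $t$ is counted is determined before $U_t$ is drawn, and a counted round is rescued with probability $q_\epsilon$. At most $H_\epsilon+1$ counted rounds are rescued. Hence
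$$\mathbb E[N'\mid\text{tables}]\le\min\{T,2H_\epsilon/q_\epsilon\}\le2H_\epsilon\min\{T,1/q_\epsilon\}.$$
On $\mathcal G$ we have $N'=N^{\rm s}_\epsilon$. Taking expectations, first given $\boldsymbol\mu$, and using (B.4) proves (B.6).

### B.5. Proof of part (b)

By (B.5), rescued rounds are wide on $\mathcal G$. Apply Lemma B.5 with $a_i=\epsilon/32$. By (G3) and $\epsilon\le2k$, the number of wide rounds on $\mathcal G$ is at most $H_\epsilon=Ck\ell^3\Lambda/\epsilon^2$. Then (B.3) and (B.6) give
$$\mathrm{BR}(T)\le2\epsilon_0T+\tilde O(k^2\Lambda/\epsilon_0^2).$$
Take $\epsilon_0=(k^2\Lambda/T)^{1/3}=kp^{1/3}$, which is at least $p$. ∎

### B.6. Proof of part (a)

**Step A: thresholds.** If arm $i$ belongs to every super arm, set $\tau_i=1$. Such an arm is always in the core. For any other arm, define
$$g_i(x)=\max_{S\ni i}r(S,\boldsymbol\mu^{i,x})-\max_{S\not\ni i}r(S,\boldsymbol\mu),$$
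where $\boldsymbol\mu^{i,x}$ is $\boldsymbol\mu$ with coordinate $i$ replaced by $1-x$. The function $g_i$ is continuous, decreases at rate at least $b$, and does not depend on $\mu_i$. Let $\tau_i$ be its zero in $[0,1]$. Set $\tau_i=0$ if $g_i$ is negative throughout, and $\tau_i=1$ if it is positive throughout.

Then $\tau_i$ is independent of $x_i$, and $x_i<\tau_i$ implies $i\in S^*$. The tail assumption gives
$$c\sum_{i=1}^m\mathbb E\tau_i^\beta\le\sum_{i=1}^m\mathbb P(x_i<\tau_i)\le k. \tag{B.7}$$

Let $i\in S\setminus K_\epsilon$. Some super arm with gap at most $4\epsilon$ omits $i$, so $-\Delta_S\le g_i(x_i)\le4\epsilon$. Also $|g_i(x_i)|\ge b|x_i-\tau_i|$. Writing $z_i=\epsilon+|x_i-\tau_i|$, we obtain
$$bz_i\le5\max\{\epsilon,\Delta_S\}\qquad\text{for }i\in S\setminus K_\epsilon. \tag{B.8}$$

**Step B: charging.** Set $a_i=bz_i/160$ outside the core and $a_i=\epsilon/32$ inside it. By (B.8), Lemma B.5 applies to wide rounds with $B_t=S(t)$. By (B.5), on $\mathcal G$ it applies to rescued rounds with $B_t=S(t)\setminus K_\epsilon$.

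Core arms contribute at most $Ck^2\ell^2/\epsilon^2$, and only to the count of wide rounds. Since $x_i\le\tau_i+z_i$, the other arms contribute at most
$$Ck\ell^2b^{-2}\sum_{i\in A}\Big(\frac{\tau_i}{z_i^2}+\frac1{z_i}\Big).$$

If $\tau_i\le\epsilon$, then $z_i\ge\max\{\epsilon,x_i\}$, so the summand is at most $2/\max\{p,x_i\}$. By (G4), these summands total at most $C\ell^2\Lambda$.

The remaining summands total at most
$$Y_\epsilon=\sum_{i\in[m]:\,\tau_i>\epsilon}\Big(\frac{\tau_i}{z_i^2}+\frac1{z_i}\Big),$$
which depends only on $\boldsymbol\mu$. Conditionally on a value $\tau_i>\epsilon$, integration over $x_i$ bounds the mean of the $i$-th term by
$$2\phi\big(\tau_i/\epsilon+\log(1+1/\epsilon)\big)\le C\ell\,(\tau_i/\epsilon)^\beta .$$
By (B.7), $\mathbb EY_\epsilon\le C\ell k\epsilon^{-\beta}\le C\ell dp^{-\beta}=C\ell\Lambda$.

**Step C: conclusion.** Put $H_\epsilon=Ck\ell^2b^{-2}(\ell^2\Lambda+Y_\epsilon)$, so that $\mathbb EH_\epsilon\le Ck\ell^4b^{-2}\Lambda$. On $\mathcal G$ there are at most $H_\epsilon$ rescued rounds and at most $H_\epsilon+Ck^2\ell^2/\epsilon^2$ wide rounds. Using (B.6), $\epsilon\le2k$ and $1/\epsilon\le\Lambda$,
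$$\epsilon\,\mathbb E\big[(N^{\rm w}_\epsilon+N^{\rm s}_\epsilon)\mathbb 1_{\mathcal G}\big]\le Ck^2\ell^6b^{-2}\Lambda .$$
Take $\epsilon_0=p$ in (B.3) and sum over the levels. Since $pT\le\Lambda$, we conclude that $\mathrm{BR}(T)\le C\ell^7b^{-2}k^2\Lambda$. ∎

## Appendix C. Proof of Theorem 4.2

**Step A: arms tried.** For $p\le1/2$, Lemmas B.1, B.2 and B.3(a) give $(\sigma p/3)\,\mathbb E|A^p|\le Jd$. Hence
$$\mathbb EM\le kpT+\frac{3Jd}{\sigma p}.$$
The choice $p=\sqrt{Jd/(\sigma kT)}$ gives $\mathbb EM\le\bar M:=4\sqrt{JkdT/\sigma}$. If this $p$ exceeds $1/2$, the same bound follows from $M\le kT$.

**Step B: the benchmark.** Put $q=(k\bar M/(n^2T))^{1/3}$, so that
$$nq=\big(16n^2k^3Jd/(\sigma T)\big)^{1/6}.$$
If $nq\ge k$, the reward bound follows from $\Delta_t\le2k$. Otherwise $q<1$. Moreover $n\le k^2T/\bar M\le kT$, which gives $q\ge1/(kT)$.

Let $V=\max_Sr(S,\boldsymbol\kappa(q))$, where $\boldsymbol\kappa(q)=(\kappa_i(q))_{i\in[m]}$. If a probe strategy reads the set $R$ and outputs $S_R\subseteq R$, then
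$$V\ge r(S_R,\boldsymbol\mu)-\sum_{i\in R}(\mu_i-\kappa_i(q))^+ .$$
Lemmas B.1 and B.4(a) give $\mathbb EV\ge\mathrm{OPT}_n-nq$.

**Step C: concentration.** Let $\hat\mu_{i,s}$ be the average of the first $s\ge1$ outcomes of arm $i$. The event $|\hat\mu_{i,s}-\mu_i|>2\sqrt{\ell/s}$ has probability at most $2e^{-2\ell}$. By Markov's inequality, its posterior probability given these $s$ outcomes is below $e^{-\ell}$, except with probability $2e^{-\ell}$. Outside both exceptional events,
$$|Q_{i,s}(u)-\mu_i|\le4\sqrt{\ell/s}\qquad\text{for all }u\in[e^{-\ell},1-e^{-\ell}].$$

In this appendix, redefine $w_{i,s}=\min\{1,6\sqrt{\ell/(s+1)}\}$. As for (G1) and (G2), inequality (B.1) holds on an event $\mathcal G'$ with $\mathbb P(\mathcal G'^c)\le CkT^2e^{-\ell}$. By Cauchy–Schwarz, any $N$ of the pulls have total width at most $12\sqrt{\ell MN}$.

**Step D: comparison.** Let $L_t=\max_S\{r(S,\boldsymbol\mu)-W_t(S)\}$. Then $(V-L_t)^+\le2k$, and this variable is independent of $U_t$. On $\mathcal G'$, if $U_t\le q$, then
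$$V\le r(S(t),\boldsymbol\theta(t))\le L_t+2W_t(S(t)).$$
Rounds with $U_t\le q$ contain at most $kqT$ pulls in expectation. By Cauchy–Schwarz,
$$q\,\mathbb E\sum_t(V-L_t)^+\le24\sqrt{\ell\bar MkqT}+2kT\,\mathbb P(\mathcal G'^c).$$
On $\mathcal G'$, every round satisfies $r(S(t),\boldsymbol\mu)\ge L_t-W_t(S(t))$. We always have $L_t-r(S(t),\boldsymbol\mu)\le2k$. Therefore
$$\mathbb E\sum_t\big(V-r(S(t),\boldsymbol\mu)\big)\le36\sqrt{\ell\bar MkT/q}+O(1)=36\sqrt\ell\,nqT+O(1).$$
Combining this with Step B proves the theorem. ∎

## Appendix D. Proof of Theorem 4.3

**Part (a).** Write $x_i=1-\mu_i$, $x(S)=\sum_{i\in S}x_i$ and $x^*=\min_Sx(S)$. For a set of $k$ arms and $a\le1$, the Dirichlet integral gives
$$\mathbb P(x(S)\le a)=\gamma a^{\beta k},\qquad\gamma=\frac{\Gamma(\beta+1)^k}{\Gamma(\beta k+1)}\le1 .$$
Set $G=\lceil2^k/\gamma\rceil$ and $d=kG$. For $T\ge G(50k)^{\beta+1}$, let $n=\lceil(T/G)^{\beta/(\beta+1)}\rceil$.

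The instance has $G$ groups. Each group has $k$ pools of $n$ arms. A super arm chooses one group and one arm from each of its pools. By Proposition 2.4(c), the substitution dimension is at most $d$. Put
$$a=(2n)^{-1/\beta},\qquad a'=2^{1/(\beta k)}a\le1,\qquad N=\lfloor Gn/40\rfloor .$$
Note that $n^k\gamma a^{\beta k}=\gamma2^{-k}\in[1/G,2/G]$.

*A good super arm often exists.* The $k$ pool minima of a group have joint density
$$n^k\prod_{j=1}^k\beta y_j^{\beta-1}(1-y_j^\beta)^{n-1}.$$
When $\sum_jy_j\le a$, we have $\prod_j(1-y_j^\beta)^{n-1}\ge1-na^\beta=1/2$. So each group contains a super arm with $x(S)\le a$ with probability at least $1/(2G)$. Hence $\mathbb P(x^*\le a)\ge1-e^{-1/2}>0.39$.

*It is hard to find.* Fix a policy. Reveal the tables one at a time in order of first use, breaking ties by index. Let $A'$ consist of the first $\min\{M,N\}$ arms revealed. If a super arm meets $A'$, then all its tables are unrevealed just before its first arm is revealed. Each arm lies in $n^{k-1}$ super arms. So the probability that some $S$ with $x(S)\le a'$ meets $A'$ is at most
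$$Nn^{k-1}\cdot2\gamma a^{\beta k}\le4N/(Gn)\le0.1 .$$

*Two cases.* If $\mathbb P(M>N)\le0.14$, then with probability at least $0.15$ every round has regret at least $a'-a\ge a\log2/(\beta k)$.

Otherwise, consider the at most $N$ rounds that introduce the arms of $A'$. Their total regret is at least $\sum_{i\in A'}x_i-Nx^*$. Each newly revealed $x_i$ has conditional mean $\beta/(\beta+1)\ge1/2$. Since $x_i^\beta$ is uniform, Jensen's inequality gives $\mathbb Ex^*\le kn^{-1/\beta}\le0.02$. So $\mathrm{BR}(T)\ge0.07N-0.02N\ge Gn/1600$.

Finally, $Gn\ge\Lambda/k$ and $Ta\ge\Lambda/(4k)$. Both cases give $\mathrm{BR}(T)\ge c_\beta\Lambda/k^2$.

**Part (b).** Let $t\le m/8$. After $s$ observations, a posterior density is at most $s+1$. So an arm with $s$ observations beats $F$ independent uniform samples with probability at most $(s+1)/(F+1)$. Summing over tried arms, CTS plays one of them with probability at most $2t/(m-t)\le2/7$. An untried arm has expected loss $1/2$, and $\mathbb Ex^*=1/(m+1)\le1/9$. Thus $\mathbb E\Delta_t\ge5/14-1/9>1/5$. ∎

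## Appendix E. Proofs of Supporting Results

**Proof of Proposition 2.4.** Fix a ladder. For each $l$, let $\boldsymbol\theta$ and $v$ be its witnesses, and let $S=\mathrm{Oracle}(\boldsymbol\theta)$.

(a) Since $S$ is a maximum-weight basis, $S\cap\{i:\theta_i>v\}$ spans $\{i:\theta_i>v\}$. In particular it spans $A_1\cup\dots\cup A_{l-1}$. The set $A_l\subseteq S$ is disjoint from $S\cap\{i:\theta_i>v\}$, so it remains independent after that span is contracted. By induction, $A_1\cup\dots\cup A_L$ is independent and has at most $k$ elements.

(b) List the edges of the ladder block by block. For $e\in A_l$, let $Y_e$ be the set of $2k-2$ vertices covered by $S\setminus\{e\}$. Then $e\cap Y_e=\emptyset$. Every edge $e'$ listed before $e$ meets $Y_e$. If $e'\in A_l$, this holds because $e'\in S\setminus\{e\}$. If $e'$ is in an earlier block and missed $Y_e$, then replacing $e$ by $e'$ would give a heavier matching. Fact F.3 now gives the bound.

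(c) Two arms of one pool cannot lie in the same block. They cannot lie in different blocks either, since the later one would be selected while the earlier one has a larger coordinate. ∎

**Proof of Lemma B.1.** Reveal all seeds first. Then reveal each table when its arm is first used, breaking ties by index. The next arm, and whether it belongs to $B$, are determined by what has been revealed. Its table still has its original law. This proves the identity, and the same argument applies to a probe strategy.

For $\xi\in[0,1]$ we have $\mathbb Ee^{\xi}\le e^{2\mathbb E\xi}$ and $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. So the exponentials of the partial sums of $\xi_i-2\bar\xi_i$ and of $\bar\xi_i/2-\xi_i$ over $B$ are supermartingales. Markov's inequality finishes the proof. ∎

**Proof of Lemma B.2.** Consider the $p$-lucky arms in $A^p$ with one given working prior, whose quantile function is $Q_0$. Group them into sets $A_1,\dots,A_L$ according to the rounds $t_1<\dots<t_L$ in which they are first tried.

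In round $t_l$, put $v=Q_0(U_{t_l})$. The arms of $A_l\cup\dots\cup A_L$ are untried, so their samples equal $v$. The arms of earlier sets have been pulled and are lucky, and $U_{t_l}\ge p$. So their samples exceed $v$. Finally, $A_l\subseteq\mathrm{Oracle}(\boldsymbol\theta(t_l))$.

Thus the sets form a ladder and contain at most $d$ arms. Sum over the $J$ priors. ∎

**Proof of Lemma B.3.** Drop the index $i$, and let $v=Q_0(p)$. We first show that
$$\text{the arm is }p\text{-lucky}\iff P_n(v)>p\ \text{ for all }n\ge1. \tag{E.1}$$
The forward direction follows from (3.1).

For the converse, fix $n\ge1$. The ratio of the posterior density to the prior density is log-concave, so it is at least 1 exactly on an interval $I$. The function $g=P_n-P_0$ vanishes at 0 and 1. It is strictly increasing to the left of $I$, nonincreasing on $I$, and increasing to the right of $I$. Hence $g(v)>0$ implies $g>0$ on $(0,v]$. For $u\in[p,1)$ we have $Q_0(u)\in(0,v]$, so $P_n(Q_0(u))>u$. By (3.1), $Q_n(u)>Q_0(u)$. This proves (E.1).

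(a) Under the working prior, $P_n(v)$ is a martingale in $[0,1]$. Stop it at the first $n\ge1$ with $P_n(v)\le p$. Optional stopping and (E.1) give $P_1(v)\le p+\mathbb P(\text{lucky}\mid Z_1)$. With $\psi(\mu)=\mathbb P(Z_1>1/2\mid\mu)$, this yields
$$\mathbb P(\text{lucky})\ge\mathbb E\big[(P_1(v)-p)\mathbb 1\{Z_1>1/2\}\big]=p\,\big(\mathbb E[\psi(\mu)\mid\mu>v]-\mathbb E\psi(\mu)\big). \tag{E.2}$$
For both outcome models, $\psi'\ge1/3$ on $[0,1]$. Since $v$ is at least the median, the difference in parentheses is at least
$$\tfrac12\big(\mathbb E[\psi(\mu)\mid\mu>\operatorname{med}]-\mathbb E[\psi(\mu)\mid\mu<\operatorname{med}]\big)\ge\sigma/3 .$$

(b) Let $\pi(\mu)=\mathbb P(\text{lucky}\mid\mu)$. Here $v=1-p$ and $\psi(\mu)=\mu$, so (E.2) gives $\int_0^1\pi\ge p(1-p)/2\ge p/4$. The event in (E.1) is increasing in the outcomes, so $\pi$ is nondecreasing. Also $\pi(\mu)=0$ for $\mu<1-p$, because then $P_n(1-p)\to0$ almost surely. Hence $p/4\le p\,\pi(1-p/8)+p/8$, which gives $\pi(1-p/8)\ge1/8$. ∎

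**Proof of Lemma B.4.** Drop the index $i$, and let $\mu$ follow the working prior. Fix $v$, and let $\nu$ be the first $n\ge0$ with $P_n(v)\le q$. By (3.1), $\kappa(q)\le v$ exactly when $\nu\le T$. Therefore
$$\mathbb P(\kappa(q)\le v<\mu)=\sum_{n=0}^T\mathbb E\big[P_n(v)\mathbb 1\{\nu=n\}\big]\le q. \tag{E.3}$$
Integrating over $v\in[0,1]$ proves (a).

For (b), let $\mathbb P_y$ be the law of Bernoulli outcomes with mean $y$. Fix a mean $\mu$ and $0<h\le\mu$, and put $v=\mu-h$. The event $\{\kappa(q)\le v\}$ is decreasing in the outcomes. By (E.3) for the uniform prior,
$$h\,\mathbb P_\mu(\kappa(q)\le v)\le\int_v^\mu\mathbb P_y(\kappa(q)\le v)\,dy\le q .$$
Integrating $\min\{1,q/h\}$ over $h\in(0,1]$ gives $q\log(e/q)$. ∎

**Proof of Lemma B.5.** In a round $t\in\mathcal T$, the arms of $B_t$ with $w_i(t)<a_i/(2k)$ account for at most half of $W_t(B_t)$. Hence
$$1\le\sum_{i\in B_t}\frac{2w_i(t)}{a_i}\,\mathbb 1\Big\{w_i(t)\ge\frac{a_i}{2k}\Big\}.$$
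When we sum over $t$, each pair $(i,N_i(t-1))$ occurs at most once.

The width $w_{i,n}$ is at most the larger of $12\sqrt{x_i\ell/(n+1)}$ and $16\ell/(n+1)$. The first quantity is at least $z$ only when $n+1\le144x_i\ell/z^2$. So, for every $z>0$,
$$\sum_{n=0}^{T-1}w_{i,n}\mathbb 1\{w_{i,n}\ge z\}\le\frac{288\,x_i\ell}{z}+16\ell^2 .$$
Take $z=a_i/(2k)$ and sum over the arms. ∎

## Appendix F. Useful Facts

**Fact F.1 (Bernstein's inequality).** Let $X\sim\mathrm{Bin}(N,y)$ and $s=\sqrt{2Ny\ell}+\ell$. Each of the events $X\ge Ny+s$ and $X\le Ny-s$ has probability at most $\exp\big(-s^2/(2Ny+2s/3)\big)$, which is less than $e^{-\ell}$.

**Fact F.2 (Beta–binomial identity).** For integers $0\le f\le n$,
$$\mathbb P\big(\mathrm{Beta}(f+1,n-f+1)\le y\big)=\mathbb P\big(\mathrm{Bin}(n+1,y)\ge f+1\big).$$

**Fact F.3 (Skew two-families theorem; Frankl, 1982).** Let $X_1,\dots,X_L$ be sets of size $s$ and $Y_1,\dots,Y_L$ be sets of size $s'$. Suppose $X_j\cap Y_j=\emptyset$ for all $j$, and $X_i\cap Y_j\ne\emptyset$ for all $i<j$. Then $L\le\binom{s+s'}{s}$.
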